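\documentclass{article}

\usepackage[english]{babel}
\usepackage{times}
\usepackage[T1]{fontenc}
\usepackage[round]{natbib}
\usepackage{amsthm,amsmath,amssymb,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\BF}{\mathrm{BF}}

\begin{document}

\title{Repulsion and the Size of Chaos in One-Dimensional Coulomb Priors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section*{Abstract}
Coulomb priors distribute the $M$ locations of a mixture like the particles of a log-gas. They are repulsive, and they are also chaotic: any fixed number of locations become independent as $M$ grows. We determine, up to factors $M^{o(1)}$, how many locations must be inspected before the repulsion can be detected. Consider the Hermite, Laguerre, Jacobi or circular ensemble, with fixed shape parameters and any fixed repulsion $\zeta>0$. Select $k=M^{a+o(1)}$ locations at random, where $0\le a<1$, and let $\gamma=\min\{1/2,4/\zeta\}$. If $a<\gamma$, their total variation distance from an independent sample from the equilibrium law tends to zero. If $a>\gamma$, it tends to one, and under the Coulomb prior the logarithm of the Bayes factor in its favour is $M^{(a-\gamma)/(1-\gamma)+o(1)}$ in probability. The size of chaos therefore has a phase transition at $\zeta=8$. On the circle, the same exponents hold for every exchangeable law whose density with respect to the gas is at most $\exp(M^{o(1)})$. As an application, if the weights of a mixture are independent of its locations and at most $M^{\gamma-\epsilon}$ components are occupied with prior probability tending to one, then the Coulomb and independent priors give asymptotically the same posterior clustering, on average over the prior predictive distribution.

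\section{Repulsive mixtures with many components}\label{sec:intro}

A Bayesian mixture with $M$ components describes observations $y_1,\dots,y_n$ through a kernel $f$, weights $\bm w$, locations $\bm\theta$ and allocation variables $\bm c$:
\begin{align}\label{eq:mixture}
 &y_i\mid c_i,\bm\theta\sim f(\cdot\mid\theta_{c_i}),\qquad i=1,\dots,n,\nonumber\\
 &c_1,\dots,c_n\mid\bm w\stackrel{\rm iid}{\sim}\text{Multinomial}(1,\bm w),\\
 &\bm\theta\sim P_M,\qquad \bm w\text{ independent of }\bm\theta.\nonumber
\end{align}
The data involve only the $K_n$ occupied components, and $K_n$ can be far smaller than $M$. This happens by design in sparse finite mixtures \citep{MFG16}.

Independent locations may fall close together and produce redundant clusters, which has motivated repulsive choices of $P_M$ \citep{PRD12,XX20,QQP21}. \citet{CWD23} propose the eigenvalue laws of the classical random matrix ensembles, whose normalising constants are explicit, and call them Coulomb priors. In studying the limit $M\to\infty$, they stress that these priors exhibit molecular chaos: for fixed $k$, the law of $k$ locations converges weakly to a product.

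The two properties pull in opposite directions. A repulsive prior is adopted because it differs from an independent one, while chaos says that small parts of it do not. Weak convergence at fixed $k$ does not tell us which property prevails among the $K_n$ occupied locations, since it ignores short distances and $K_n$ grows.

In this work we find the crossover for every fixed strength $\zeta$ of the repulsion. It occurs at $M^{\gamma+o(1)}$ locations, where
\begin{equation}\label{eq:gamma}
 \gamma=\min\{1/2,\ 4/\zeta\}.
\end{equation}
We also find the growth exponent of the evidence for repulsion beyond that point. For $\zeta\le8$, counting pairs of nearby locations attains the optimal exponents. For $\zeta>8$, the gas is detected sooner through its resemblance to a lattice. The main task is to prove that no other statistic improves on these two.

Section~\ref{sec:priors} defines the priors, and Section~\ref{sec:chaos} reviews quantitative notions of chaos. Section~\ref{sec:main} states the theorems and derives them from seven lemmas. Section~\ref{sec:mixture} returns to model \eqref{eq:mixture}, and Section~\ref{sec:discussion} discusses the scope of the results. The lemmas are proved in the Appendix.

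\section{Coulomb priors and their equilibrium laws}\label{sec:priors}

Fix $\zeta,\alpha,\beta>0$. The Coulomb prior $P_M$ has density proportional to
\begin{equation}\label{eq:prior}
 \prod_{l=1}^M\eta(\theta_l)\prod_{i<j}|\theta_i-\theta_j|^{\zeta}.
\end{equation}
The weight $\eta$ and the associated equilibrium law $\mu$ are as follows.
\begin{center}
\begin{tabular}{l|ll}
 Ensemble & $\eta(\theta)$ & density of $\mu$\\\hline
 Hermite & $e^{-\zeta M\theta^2/4}$ on $\mathbb R$ & $\frac1{2\pi}\sqrt{4-\theta^2}$ on $(-2,2)$\\[2pt]
 Laguerre & $\theta^{\alpha-1}e^{-\zeta M\theta/2}$ on $(0,\infty)$ & $\frac1{2\pi}\sqrt{(4-\theta)/\theta}$ on $(0,4)$\\[2pt]
 Jacobi & $\theta^{\alpha-1}(1-\theta)^{\beta-1}$ on $(0,1)$ & $\frac1{\pi}(\theta(1-\theta))^{-1/2}$ on $(0,1)$
\end{tabular}
\end{center}
These are the priors of \citet{CWD23}, with the locations rescaled so that $\mu$ does not depend on $M$, and with $\zeta$ denoting the exponent of the repulsive factor in all three cases.

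We also consider the circular ensemble $Q_M$. Let $\lambda$ be the uniform probability on $\T=\mathbb R/2\pi\mathbb Z$. Then $Q_M$ is the law on $\T^M$ with density proportional to $\prod_{i<j}|e^{ix_i}-e^{ix_j}|^\zeta$, and its equilibrium law is $\mu=\lambda$. Densities, convolutions and $L^p$ norms on $\T$ refer to $\lambda$.

We use the following representation, due to \citet{KN04} and \citet[Theorem 1.9 and Section 2]{KS09}. Let $\vartheta,v_1,\dots,v_{M-1}$ be independent, with $\vartheta$ uniform on $[0,2\pi)$, and $v_j$ rotation invariant in the unit disc with $\mathbb P(|v_j|^2>t)=(1-t)^{\zeta j/2}$. Put $\xi(v)=-2\im\log(1-v)$ and
\begin{equation}\label{eq:prufer}
 \psi_1(x)=x+\vartheta,\qquad \psi_{j+1}(x)=\psi_j(x)+x+\xi\big(v_je^{i\psi_j(x)}\big).
\end{equation}
Each Pr\"ufer phase $\psi_j$ is smooth and increasing, and $h_j(x)=\psi_j(x)-jx$ is $2\pi$-periodic. The $M$ solutions in $\T$ of $\psi_M(x)\in2\pi\mathbb Z$, listed in uniformly random order, have law $Q_M$. In the references $\vartheta$ is added at the last step; rotating all the $v_j$ gives the present form.

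\section{Chaos and its size}\label{sec:chaos}

\paragraph{Chaos}
Let $P_{M,k}$ be the law of $(\theta_1,\dots,\theta_k)$. By exchangeability, this is the law of $k$ locations selected at random. Define
\[
 d_{M,k}=\sup_A|P_{M,k}(A)-\mu^{\otimes k}(A)|,
\]
which is non-decreasing in $k$. The size of chaos is the range of $k$ for which $d_{M,k}\to0$. We write $\BF_{M,k}\in[0,\infty]$ for the ratio of the densities of $P_{M,k}$ and $\mu^{\otimes k}$. It is the Bayes factor for repulsion against independence when $k$ locations are observed exactly. Relative entropy is denoted by $H(\cdot\mid\cdot)$.

\paragraph{Mean-field systems}
Most quantitative results concern pair interactions of strength $1/M$. For regular interactions with a unique non-degenerate equilibrium, \citet{BZ99} show that the entropy of the whole system relative to the product law is bounded. Subadditivity then gives chaos for $k=o(M)$. For a class of non-singular interactions at high temperature, \citet{Lacker22} obtains the optimal entropy rate $(k/M)^2$. For logarithmic and Riesz interactions in mean-field scaling, see \citet{RS23}. A smaller size of chaos, $\sqrt M$, occurs at the critical point of the Curie--Weiss model \citep{GLS26}.

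In \eqref{eq:prior} the interaction is $M$ times stronger. The entropy $H(Q_M\mid\lambda^{\otimes M})$ has order $M$, so subadditivity does not give a vanishing bound even for $k=2$. We are not aware of an earlier determination of the size of chaos for general fixed $\zeta$.

\paragraph{Correlations}
The harmonic expansion of \citet{Haldane81} predicts that, for $\zeta>2$, the truncated pair correlation at a distance of $r$ spacings oscillates with amplitude of order $r^{-4/\zeta}$ \citep[see][Chapter 13]{Forrester10}. For the bulk limit of the gas, the leading asymptotics are proved by \citet{Assiotis26}, following work of \citet{QV25}. \citet{DM26} prove polynomial decay of averaged correlations of every order, with prefactors that grow with the order.

These results suggest the value $\zeta=8$, at which $r^{-4/\zeta}$ ceases to be square integrable at infinity. A bound on $d_{M,k}$, however, concerns the joint density of polynomially many particles. Our proof does not use correlation asymptotics.

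\section{The chaos threshold}\label{sec:main}

Our main result is the following, with $\gamma$ as in \eqref{eq:gamma}.

\begin{theorem}\label{thm:main}
Let $P_M$ be the Hermite, Laguerre, Jacobi or circular ensemble, with $\zeta,\alpha,\beta>0$ fixed. Suppose that $M\to\infty$ and $\log k/\log M\to a\in[0,1)$.
\begin{enumerate}
\item[(i)] If $a<\gamma$, then $d_{M,k}\to0$.
\item[(ii)] If $a>\gamma$, then $d_{M,k}\to1$. Moreover, for every $\epsilon>0$,
\[
 P_{M,k}\Big(M^{\frac{a-\gamma}{1-\gamma}-\epsilon}\le\log\BF_{M,k}\le M^{\frac{a-\gamma}{1-\gamma}+\epsilon}\Big)\longrightarrow1.
\]
\end{enumerate}
\end{theorem}

Thus, above the threshold and up to factors $M^{o(1)}$, the evidence for repulsion is $k^2/M$ when $\zeta\le8$, and $M(k/M)^{\zeta/(\zeta-4)}$ when $\zeta>8$.

We obtain Theorem~\ref{thm:main} from a statement on the circle which allows arbitrary, possibly discontinuous, exchangeable perturbations of the gas. Set
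\[
 T(k)=\max\big\{kM^{-\gamma},\ (kM^{-\gamma})^{1/(1-\gamma)}\big\}.
\]

\begin{theorem}\label{thm:stable}
For all $\zeta,\epsilon>0$ there are $\delta>0$ and $M_0$ with the following property. Let $M\ge M_0$, let $P$ be an exchangeable probability on $\T^M$ with $P\le\exp(M^\delta)\,Q_M$, and let $P^{(k)}$ be its $k$-point marginal.
\begin{enumerate}
\item[(i)] For $1\le k\le M$, we have $H(P^{(k)}\mid\lambda^{\otimes k})\le M^\epsilon\,T(k)$.
\item[(ii)] For $M^{\gamma+\epsilon}\le k\le M^{1-\epsilon}$, there is a set $A\subset\T^k$, not depending on $P$, such that $P^{(k)}(A)\ge1-M^{-\delta}$ and $\lambda^{\otimes k}(A)\le\exp\{-M^{-\epsilon}\,T(k)\}$.
\end{enumerate}
\end{theorem}

\paragraph{Conventions}
Take $\delta>0$ small and put $\Lambda=M^\delta$. All estimates are for sufficiently large $M$. Constants $c,C>0$ may depend on the fixed parameters, including $\delta$. In contrast, $b$ denotes an \emph{absolute} constant. All three may change from line to line. We write $X\prec Y$ if $X\le\Lambda^bY$.

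We use $Q$ both for $Q_M$ and for the law of the variables in \eqref{eq:prufer}. We extend $P$ to these variables through its density $dP/dQ\le e^\Lambda$. An event is \emph{overwhelming} if its complement has $Q$-probability at most $e^{-c\Lambda^2}$. The same type of bound then holds under $P$.

Let $\rho=M^{-1}\sum_i\delta_{x_i}$ and $\hat\rho(n)=\int e^{-inx}\,d\rho$. Define
\[
 S(n)=M^{-\gamma}(1+\|n\|)^{\gamma-1},\qquad\|n\|=\operatorname{dist}(n,M\mathbb Z).
\]
The Fej\'er kernel $\cK_D$ is the probability density with Fourier coefficients $(1-|n|/D)_+$. Put
\[
 N=\lceil M\Lambda^{11}\rceil,\quad N_1=\lceil M\Lambda^6\rceil,\quad \cK=\cK_N,\quad \cV=2\cK_{2N_1}-\cK_{N_1}.
\]
Finally, let $H_k=H(P^{(k)}\mid\lambda^{\otimes k})$. Let $\widetilde H_k$ be the same entropy after independent noise with density $\cK$ has been added to each of the $k$ points.

\paragraph{The circle}
The first lemma bounds the Fourier coefficients jointly, as though they were independent Gaussian variables with variances $S(n)$.

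\begin{lemma}\label{lem:fourier}
There is an overwhelming event $\cA$ with the following properties.
\begin{enumerate}
\item[(i)] On $\cA$, every arc $I$ contains $M\lambda(I)+O(\Lambda^2)$ points, and $|\hat\rho(n)|^2\prec S(n)$ for $0<|n|\le N$.
\item[(ii)] For all complex numbers $(a_n)_{0<|n|\le N}$ and all $t\ge1$,
\[
 Q\Big(\cA,\ \Big|\sum_n a_n\hat\rho(n)\Big|^2>t\Lambda^b\sum_nS(n)|a_n|^2\Big)\le e^{-t}.
\]
\end{enumerate}
\end{lemma}
\noindent\textit{Proof}: see Appendix~\ref{app:fourier}. \qedsymbol

\medskip
A truncated second moment argument, of the kind used in minimax testing \citep{IS03}, then bounds the entropy of the noisy sample.

\begin{lemma}\label{lem:noisy}
For $M^\gamma\le k\le M/2$, we have $\widetilde H_k\prec T(k)$.
\end{lemma}
\noindent\textit{Proof}: see Appendix~\ref{app:noisy}. \qedsymbol

\medskip
The noise is only slightly smaller than the spacing of the particles, and it acts on polynomially many coordinates. The next two lemmas show that the cost of removing it is essentially a small fraction of the entropy of a sample twice as large. The idea of closing an estimate through a larger marginal comes from \citet{Lacker22}, although the inequality here is different. Let $q_j$ be the density under $Q$ of $x_{j+1}$ given $x_1,\dots,x_j$.

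\begin{lemma}\label{lem:smooth}
We have $q_j\le CM$ for all $j<M$, and $\E_P\|q_j-\cV*q_j\|_1\prec j/M$ for $1\le j\le M/2$.
\end{lemma}
\noindent\textit{Proof}: see Appendix~\ref{app:smooth}. \qedsymbol

\begin{lemma}\label{lem:doubling}
For $1\le k\le M/4$,
\[
 H_k\le\widetilde H_k+C\Lambda^{-1}H_{2k}+\Lambda^b(1+k^2/M).
\]
\end{lemma}
\noindent\textit{Proof}: see Appendix~\ref{app:doubling}. \qedsymbol

\begin{lemma}\label{lem:tests}
Let $M^{\gamma+\epsilon}\le k\le M^{1-\epsilon}$, and let $\delta$ be small in terms of $\epsilon$. There is a set $A\subset\T^k$, not depending on $P$, with $P^{(k)}(A)\ge1-\Lambda^{-1}$ and $\lambda^{\otimes k}(A)\le\exp\{-\Lambda^{-6}T(k)\}$.
\end{lemma}
\noindent\textit{Proof}: see Appendix~\ref{app:tests}. \qedsymbol

\begin{proof}[Proof of Theorem~\ref{thm:stable}]
Let $H_*$ be the maximum of $H_k/T(k)$ over $M^\gamma\le k\le M$. By Lemma~\ref{lem:smooth}, $H_k\le\Lambda+k\log(CM)$. Hence $H_*$ is finite, and $H_k\prec T(k)$ for $k>M/4$. For $M^\gamma\le k\le M/4$ we have $1+k^2/M\le2T(k)$ and $T(2k)\le4T(k)$. Lemmas~\ref{lem:noisy} and~\ref{lem:doubling} therefore give $H_*\le\Lambda^b+C\Lambda^{-1}H_*$, so that $H_*\prec1$.

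By the chain rule, exchangeability and convexity, the increments $H_{k+1}-H_k$ are non-decreasing. Thus $H_k/k$ is non-decreasing, and comparison with $\lceil M^\gamma\rceil$ gives $H_k\prec kM^{-\gamma}$ for $k<M^\gamma$. Since the exponents $b$ are absolute, (i) follows by taking $\delta$ small. Part (ii) follows from Lemma~\ref{lem:tests}.
\end{proof}

\paragraph{The real line}
Let $P_M$ be the Hermite, Laguerre or Jacobi ensemble, and let $F$ be the distribution function of $\mu$. The following rigidity estimate is known for the Hermite ensemble. We adapt the argument of \citet{BMP22} to cover the three cases together.

\begin{lemma}\label{lem:rigidity}
For every $\delta>0$, with $P_M$-probability tending to one,
\[
 \sup_\theta\big|\#\{i:\theta_i\le\theta\}-MF(\theta)\big|\le M^\delta.
\]
\end{lemma}
\noindent\textit{Proof}: see Appendix~\ref{app:rigidity}. \qedsymbol

\medskip
We then compare with the circle by a change of variables, in the spirit of \citet{Shcherbina14}. Call a particle \emph{inner} if $M^{-2}\le F(\theta_i)\le1-M^{-2}$, and \emph{outer} otherwise.

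\begin{lemma}\label{lem:comparison}
For every $\delta\in(0,1)$ there is a permutation-invariant event $\cR$, with $P_M(\cR)\to1$, on which the number $M'$ of inner particles is at least $M-M^\delta$. Given $\cR$ and the labels and positions of the outer particles, the law of the inner angles $2\pi F(\theta_i)$ is exchangeable and is at most $\exp\{(M')^\delta\}\,Q_{M'}$.
\end{lemma}
\noindent\textit{Proof}: see Appendix~\ref{app:comparison}. \qedsymbol

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $\epsilon$ small in terms of $|a-\gamma|$ and $1-a$. Take $\delta$ from Theorem~\ref{thm:stable}, reduced so that $\delta<1-a$, and write $T=T(k)$. The map $2\pi F$ identifies the interior of the support of $\mu$ with $(0,2\pi)$ and carries $\mu$ to $\lambda$.

The probability that $\cR$ holds and one of the first $k$ particles is outer is at most $kM^{\delta-1}\to0$. By Lemma~\ref{lem:comparison}, $P_{M,k}$ is therefore within $o(1)$ in total variation of a mixture $P'$ of marginals covered by Theorem~\ref{thm:stable}, with particle numbers $M'\in[M-M^\delta,M]$. In the circular case take $P'=P_{M,k}$. Convexity gives
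\[
 H(P'\mid\mu^{\otimes k})\le2M^\epsilon T.
\]
If $a<\gamma$ this tends to zero, and Pinsker's inequality proves (i).

Let $a>\gamma$, so that $T=M^{(a-\gamma)/(1-\gamma)+o(1)}$. Let $A$ be the union over $M'$ of the sets in Theorem~\ref{thm:stable}(ii). Then $P_{M,k}(A)\to1$ and $\mu^{\otimes k}(A)\le M\exp(-M^{-\epsilon}T/2)$. Hence $d_{M,k}\to1$, and
\[
 P_{M,k}(\log\BF_{M,k}\le M^{-2\epsilon}T)\le P_{M,k}(A^c)+e^{M^{-2\epsilon}T}\mu^{\otimes k}(A)\to0.
\]
The set $A'=\{\log\BF_{M,k}>M^{2\epsilon}T\}$ satisfies $\mu^{\otimes k}(A')\le\exp(-M^{2\epsilon}T)$. The entropy inequality then gives $P'(A')\le(2M^\epsilon T+\log2)/(M^{2\epsilon}T)\to0$, so $P_{M,k}(A')\to0$. As $\epsilon$ is arbitrarily small, (ii) follows.
\end{proof}

\section{Consequences for the hierarchical mixture}\label{sec:mixture}

Consider model \eqref{eq:mixture} with $M\to\infty$. The sample size, the kernel and the law of the weights may depend on $M$ in any way. Let $\Pi_C$ be the joint law of $\bm y$, $\bm c$, $\bm w$ and the occupied locations under one of the priors of Theorem~\ref{thm:main}. Let $\Pi_I$ be the corresponding law when the locations are independent with law $\mu$.

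\begin{corollary}\label{cor:mixture}
Fix $\epsilon>0$.
\begin{enumerate}
\item[(i)] Suppose that $K_n\le M^{\gamma-\epsilon}$ with prior probability tending to one. Then the total variation distance between $\Pi_C$ and $\Pi_I$ tends to zero. So does the distance between the two posterior laws of $\bm c$, $\bm w$ and the occupied locations, in mean under either prior predictive distribution.
\item[(ii)] If $K_n\ge M^{\gamma+\epsilon}$ with prior probability tending to one, the distance between $\Pi_C$ and $\Pi_I$ tends to one.
\end{enumerate}
\end{corollary}

\begin{proof}
The pair $(\bm c,\bm w)$ has the same law in both models. Given this pair, the occupied locations have law $P_{M,K_n}$ or $\mu^{\otimes K_n}$, and the data are generated from them by the same kernel. The distance between $\Pi_C$ and $\Pi_I$ thus equals $\E\,d_{M,K_n}$. Apply Theorem~\ref{thm:main} and monotonicity in $k$. Finally, the mean distance between conditional laws is at most twice the distance between the joint laws.
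\end{proof}

\subsection{Examples}

\paragraph{Weights with fixed shape}
Let $\bm w\sim\text{Dir}(s,\dots,s)$ with $s$ fixed, and let $n=M^{a+o(1)}$ with $a<1$. The expected number of pairs with $c_i=c_j$ is $\binom n2(s+1)/(Ms+1)=o(n)$. Hence $K_n/n\to1$ in probability, and the two cases of the corollary correspond to $a<\gamma$ and $a>\gamma$.

\paragraph{Sparse weights}
Let $\bm w\sim\text{Dir}(s/M,\dots,s/M)$ with $s$ fixed, and let $n\to\infty$. Then $\E K_n\le\sum_{0\le i<n}s/(s+i)=O(\log n)$. Part (i) applies as soon as $M\ge(\log n)^{1/\gamma+\epsilon}$. For $\zeta\le8$, having $(\log n)^{2+\epsilon}$ components is therefore enough to remove the effect of repulsion on the clustering, in the averaged sense of the corollary.

\section{Discussion}\label{sec:discussion}

The exponent $\gamma$ measures how much of a one-dimensional Coulomb prior behaves as an independent sample. Increasing $\zeta$ leaves it unchanged up to $\zeta=8$. Beyond that value the exponent falls, and the test which attains it looks for lattice order. The result also limits inference on the repulsion: since $\mu$ does not depend on $\zeta$, two values in $(0,8]$ cannot be told apart asymptotically from $M^{1/2-\epsilon}$ randomly selected locations, even if these are observed exactly.

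Our results identify exponents, and do not describe the window $k=M^{\gamma+o(1)}$. They concern large $M$ with fixed $\zeta,\alpha,\beta$, so they do not cover priors that keep $M$ small. Corollary~\ref{cor:mixture}(i) averages over the prior predictive distribution and makes no claim for a fixed data-generating law. Part (ii) includes the latent locations, which the data may reveal only partly. The critical window, and gases in higher dimension, are natural subjects for further work.

\appendix
\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:fourier}}\label{app:fourier}

Write $e_n(x)=e^{inx}$ and $\langle f,g\rangle=\int f\bar g\,d\lambda$. Let $\cF_j$ be generated by $\vartheta,v_1,\dots,v_{j-1}$, and put $m_0=\lceil\Lambda^{14}\rceil$. A \emph{test function} is a trigonometric polynomial $g$ of degree at most $M^2$. For $L\ge1$ define
\[
 \|g\|_{(L)}^2=\sum_n\frac{|\hat g(n)|^2}{L+|n|}.
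\]

\paragraph{Step 1: bounds on the phases.}
The event $\cA_1$ that $|v_j|\le\Lambda/\sqrt j$ for all $j$ is overwhelming. We condition on it for the rest of this proof. The $v_j$ remain independent and rotation invariant. Upper bounds on conditional probabilities of subsets of $\cA_1$ also hold unconditionally.

For fixed $x$, rotation invariance shows that the increments $h_{j+1}(x)-h_j(x)$ are independent, with the laws of $\xi(v_j)$. They are symmetric and $|\xi(v)|\le\pi|v|$, so they are sub-Gaussian with variance parameters $C/j$. Put $J=M-\lceil M/\Lambda^2\rceil$. We claim that
\[
 \cA_2=\Big\{\max_{j\le M}\|h_j\|_\infty\le\Lambda^2,\quad\|h_M-h_J\|_\infty\le1/10\Big\}
\]
is overwhelming. For the first condition, apply the sub-Gaussian bound at $M$ equally spaced points and use the monotonicity of $\psi_j$.

For the second, let $\Psi(x,y)$ be the value at time $M$ of the recursion \eqref{eq:prufer} started from $y$ at time $J$. The map $y\mapsto y+\xi(ve^{iy})$ has derivative $(1-|v|^2)/|1-ve^{iy}|^2>0$, so $\Psi$ increases in both arguments. The function $\Psi(x,y)-y-(M-J)x$ is periodic in both arguments, and at each point it is sub-Gaussian with variance parameter $C\Lambda^{-2}$. A union bound on a grid of mesh $M^{-2}$ proves the claim.

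The first condition in $\cA_2$ implies the statement about arcs.

\paragraph{Step 2: expansion in harmonics.}
Put $z_0(y)=y$ and $z_m(y)=e^{imy}/(im)$ for $m\ne0$. The Fourier series of the sawtooth gives $2\pi\lfloor y/2\pi\rfloor+\pi=\sum_mz_m(y)$ almost everywhere, with locally bounded symmetric partial sums. Substituting $y=\psi_M(x)$ and differentiating in the sense of distributions, we get
\[
 \hat\rho(n)=\frac{in}{M}\sum_{m\in\mathbb Z}\langle z_m(h_M),e_{n-mM}\rangle,\qquad n\neq0.
\]
The functions $e^{i\psi_j}$ are the boundary values of the Blaschke products $B_1(z)=e^{i\vartheta}z$ and $B_{j+1}=z(B_j-\bar v_j)/(1-v_jB_j)$. On $\cA_2$ we have $|B_M-z^{M-J}B_J|\le1/10$ on the circle, hence in the disc. So $|B_M|\le1/10+1/e<1/2$ when $|z|=e^{-\Lambda^2/M}$. By Cauchy's estimate, the $n$th Fourier coefficient of $e^{im\psi_M}$ has modulus at most $2^{-|m|}e^{|n|\Lambda^2/M}$. Consequently, on $\cA_2$,
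\begin{equation}\label{eq:harmonics}
 \hat\rho(n)=\frac{in}{M}\sum_{|m|\le m_0}\langle z_m(h_M),e_{n-mM}\rangle+O(e^{-\Lambda}),\qquad0<|n|\le N.
\end{equation}

\paragraph{Step 3: a deterministic estimate.}
Suppose that $L\le j\le2L$, $\|h_j\|_\infty\le\Lambda^2$ and $|m|\le m_0+1$. Let $f$ be $2\pi$-periodic and $C^1$, and put $u=e^{imh_j}f(\psi_j)$. Then every test function satisfies
\begin{equation}\label{eq:multiplier}
 \sum_{|l|\le2L}|\langle ue_l,g\rangle|^2\prec L\,\|f\|_{C^1}^2\,\|g\|_{(L)}^2.
\end{equation}
To prove this, assume $\|f\|_{C^1}=1$. Since $\psi_j$ increases and $|u|\le1$, for $t>0$ we have
\begin{equation}\label{eq:modulus}
 |u(x+t)-u(x)|^2\le2(|m|+1)\big(h_j(x+t)-h_j(x)+2jt\big).
\end{equation}
Let $p$ be a trigonometric polynomial of degree at most $2L$ with $\|p\|_2=1$. Moving the translation onto $|p|^2$ gives
\[
 \int\big(h_j(\cdot+t)-h_j\big)|p|^2\,d\lambda\le\Lambda^2t\,\|(|p|^2)'\|_1\le4\Lambda^2Lt.
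\]
Also $\|p(\cdot+t)-p\|_2^2\le\min(2,2Lt)^2\le4Lt$. Hence $\|(up)(\cdot+t)-up\|_2^2\prec Lt$. Taking $t=1/r$ in Parseval's identity shows that $\sum_{r\le|n|<2r}|\widehat{up}(n)|^2\prec L/r$. Summing over dyadic $r$,
\[
 \sum_{|n|\le M^2}(L+|n|)\,|\widehat{up}(n)|^2\prec L.
\]
By Cauchy--Schwarz, $|\langle up,g\rangle|^2\prec L\|g\|_{(L)}^2$. The supremum over $p$ is \eqref{eq:multiplier}.

\paragraph{Step 4: an approximate Bessel inequality.}
Let $L_0$ be the least power of two not below $\Lambda^3$. From now on $L$ is a power of two in $[L_0,M)$, and $L^+=\min(2L,M)$. Note that $|v_j|\le1/2$ for $j\ge L_0$. We claim that, on an overwhelming event $\cA_3$,
\begin{equation}\label{eq:bessel}
 \sum_{L\le j<L^+}|\langle e^{imh_j}e_{\pm j},g\rangle|^2\prec L\,\|g\|_{(L)}^2
\end{equation}
for all such $L$, all $|m|\le m_0+1$, both signs and all test functions simultaneously.

Put $\chi_l(m)=\E e^{im\xi(v_l)}$ and $f_l(y)=e^{im\xi(v_le^{iy})}-\chi_l(m)$. Then $\|f_l\|_{C^1}\prec L^{-1/2}$ for $l\ge L$, and $f_l(\psi_l(x))$ has conditional mean zero given $\cF_l$. Iterating \eqref{eq:prufer},
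\[
 e^{imh_j}=\Big(\prod_{L\le r<j}\chi_r(m)\Big)e^{imh_L}+\sum_{L\le l<j}\Big(\prod_{l<r<j}\chi_r(m)\Big)e^{imh_l}f_l(\psi_l).
\]
The products are deterministic and have modulus at most one. Regard the map $\bar g\mapsto(\langle e^{imh_j}e_{\pm j},g\rangle)_j$ as a matrix from the norm $\|\cdot\|_{(L)}$ to the Euclidean norm. The display writes it as an initial matrix plus at most $L$ martingale differences, indexed by $l$.

Multiply the $l$th difference by the indicator of $\|h_l\|_\infty\le\Lambda^2$. This keeps the martingale property and changes nothing on $\cA_2$. By \eqref{eq:multiplier}, each difference then has norm $\prec1$, and on $\cA_2$ the initial matrix has norm $\prec\sqrt L$.

The matrix Azuma inequality \citep[Theorem 7.1, applied to the self-adjoint dilation]{Tropp12} states that a sum of $L$ martingale differences of size $d_1\times d_2$ and norm at most $R$ has norm greater than $sR\sqrt L$ with probability at most $(d_1+d_2)e^{-s^2/8}$. Here $d_1+d_2\le3M^2$. Taking $s=\Lambda$ and a union bound proves \eqref{eq:bessel}.

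\paragraph{Step 5: concentration of each harmonic.}
Let $m\ge1$ and $y=\zeta j/2$. Before conditioning on $\cA_1$, we have $\E|v_j|^{2r}=r!/(y+1)_r$, where $(\cdot)_r$ is the rising factorial. Since $e^{im\xi(v)}=(1-\bar v)^m(1-v)^{-m}$, the Chu--Vandermonde identity gives
\[
 \chi_j(\pm m)=\sum_{r=0}^m\frac{(-m)_r(m)_r}{r!\,(y+1)_r}=\prod_{r=1}^m\frac{y+1-r}{y+r}.
\]
Thus $|\chi_j(\pm m)|\le\chi_j(1)=j/(j+2/\zeta)$. Conditioning changes each $\chi_j(m)$ by $O(e^{-\zeta\Lambda^2/2})$. So the products $\Gamma_j(m)=\prod_{j\le l<M}\chi_l(m)$ satisfy
\begin{equation}\label{eq:damping}
 \Gamma_j(0)=1,\qquad\Gamma_j(1)\asymp(j/M)^{2/\zeta},\qquad|\Gamma_j(m)|\le C(j/M)^{2/\zeta}\quad(m\ne0).
\end{equation}
Put $\kappa_0(L)=1$ and $\kappa_m(L)=(L/M)^{\gamma/2}$ for $m\ne0$. Then $|\Gamma_j(m)|\le C\kappa_m(L)$ for $j\le L^+$.

Fix $|m|\le m_0$ and an $\cF_L$-measurable test function $g$. The sequence
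\[
 X_j=\Gamma_j(m)\,\langle z_m(h_j),g\rangle,\qquad L\le j\le M,
\]
is a martingale, with increments
\[
 X_{j+1}-X_j=\Gamma_{j+1}(m)\,\big\langle e^{imh_j}\big[z_m(\xi(v_je^{i\psi_j}))-\E z_m(\xi(v_j))\big],\,g\big\rangle.
\]
By Taylor's formula, the square bracket equals $2\im(v_je^{i\psi_j})+\tilde f_j(\psi_j)$, where $\|\tilde f_j\|_{C^1}\prec1/L$. Apply \eqref{eq:multiplier} to $\tilde f_j$. For $L\le j<L^+$, and whenever $\|h_j\|_\infty\le\Lambda^2$, we obtain
\[
 |X_{j+1}-X_j|\prec\frac{\kappa_m(L)}{\sqrt L}\Big(\|g\|_{(L)}+\sum_\pm|\langle e^{i(m\pm1)h_j}e_{\pm j},g\rangle|\Big).
\]
These bounds are $\cF_j$-measurable. By \eqref{eq:bessel}, the sum of their squares is $\prec\kappa_m(L)^2\|g\|_{(L)}^2$ on $\cA_3$. Stop the martingale just before this bound on the sum, or the bound on $h_j$, would fail. No stopping occurs on $\cA'=\cA_1\cap\cA_2\cap\cA_3$. The Azuma--Hoeffding inequality with predictable bounds, applied to the real and imaginary parts given $\cF_L$, yields
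\begin{equation}\label{eq:block}
 Q\big(\cA',\ |X_{L^+}-X_L|^2>t\Lambda^b\kappa_m(L)^2\|g\|_{(L)}^2\big)\le4e^{-t},\qquad t>0.
\end{equation}
On $\cA'$, the function $z_m(h_{L_0})$ is bounded by $\Lambda^2$, and its derivative has $L^1$ norm at most $2L_0\prec1$. Its Fourier coefficients are therefore $\prec1/(L_0+|n|)$, and Cauchy--Schwarz gives
\begin{equation}\label{eq:initial}
 |X_{L_0}|\prec\kappa_m(L_0)\,\|g\|_{(L_0)}.
\end{equation}

\paragraph{Step 6: conclusion.}
By \eqref{eq:harmonics}, $\sum_na_n\hat\rho(n)$ is the sum over $|m|\le m_0$ of $\langle z_m(h_M),g_m\rangle$, where $g_m=\sum_n\overline{(ina_n/M)}\,e_{n-mM}$. The error $O(e^{-\Lambda}\sum|a_n|)$ is negligible because $S(n)\ge1/M$. For $0<|n|\le N$ we have $|n|/M\prec1$ and
\[
 \frac{(L/M)^\gamma}{L+|n-mM|}\le S(n),\qquad\frac{(n/M)^2}{L+|n|}\prec\frac1M\le S(n).
\]
Using the first inequality for $m\neq0$ and the second for $m=0$, we get $\kappa_m(L)^2\|g_m\|_{(L)}^2\prec\sum_nS(n)|a_n|^2$.

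The number of pairs $(m,L)$ is $\prec1$. Combine \eqref{eq:initial} with \eqref{eq:block}, using $\Lambda t$ in place of $t$ to absorb the union bound. This proves (ii) with $\cA'$ in place of $\cA$. Applying it to single coefficients with $t=\Lambda^2$ gives an overwhelming event $\cA\subset\cA'$ on which (i) also holds. \qed

\medskip
For later use, take $g=e_l$ and $t=\Lambda^2$ in \eqref{eq:block} and \eqref{eq:initial}. On an overwhelming event,
\begin{equation}\label{eq:offpeak}
 |\langle z_m(h_M),e_l\rangle|\prec M^{-1/2}\qquad\text{for }|m|\le m_0,\quad M/2\le|l|\le M^2.
\end{equation}

\subsection{Proof of Lemma~\ref{lem:noisy}}\label{app:noisy}

Given the unordered configuration, $x_1,\dots,x_k$ are sampled from it without replacement. Let $f_\rho$ be the conditional density of the noisy sample. Then $f_\rho\le N^k$. Comparison with sampling with replacement gives
\[
 f_\rho\le\frac{M^k}{M(M-1)\cdots(M-k+1)}\,(\cK*\rho)^{\otimes k}\le e^{k^2/M}(\cK*\rho)^{\otimes k}.
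\]
Let $f=\E_P[f_\rho\mid\cA]$. By convexity of entropy and Jensen's inequality,
\[
 \widetilde H_k\le\log\|f\|_2^2+P(\cA^c)\,k\log N=\log\|f\|_2^2+o(1).
\]
Take two independent copies $\rho,\rho'$ under $Q$, and put
\[
 R=\langle\cK*\rho,\cK*\rho'\rangle-1=\sum_{0<|n|\le N}\hat\cK(n)^2\,\hat\rho(n)\,\overline{\hat\rho'(n)}.
\]
Since $0\le1+R\le e^R$ and $P(\cA)\ge1/2$,
\[
 \|f\|_2^2\le4e^{2\Lambda+2k^2/M}\,\E_{Q\otimes Q}\big[\mathbf 1_{\cA\times\cA}\,e^{kR}\big].
\]
Write $T=T(k)\ge1$, so that $k=M^\gamma T^{1-\gamma}$. Summing over $0<|n|\le N$ and using $\gamma\le1/2$,
\[
 k\sum_{\|n\|<T}S(n)\prec k(T/M)^\gamma=T,\qquad k^2\sum_{\|n\|\ge T}S(n)^2\prec k^2M^{-2\gamma}T^{2\gamma-1}=T.
\]
By Lemma~\ref{lem:fourier}(i), the frequencies with $\|n\|<T$ contribute $\prec T$ to $kR$ on $\cA\times\cA$. Let $R'$ be the contribution of the other frequencies. Fix the second copy in $\cA$, and apply Lemma~\ref{lem:fourier}(ii) to the first. This gives $Q(\cA,\,|R'|^2>t\Lambda^bT)\le e^{-t}$ for $t\ge1$, uniformly in the second copy. Hence $\E[\mathbf 1_{\cA\times\cA}e^{kR}]\le\exp(\Lambda^bT)$. As $k^2/M\le T$, the lemma follows. \qed

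\subsection{Proof of Lemma~\ref{lem:smooth}}\label{app:smooth}

Given all the other points, a point has density proportional to $|p(e^{ix})|^\zeta$ for a polynomial $p$ of degree $M-1$. By Bernstein's inequality, $|p|\ge\|p\|_\infty/2$ on an arc of length $1/M$. This density is therefore at most $CM$, and averaging gives $q_j\le CM$.

Let $\mathcal G$ be the set of configurations satisfying the bound on arcs in Lemma~\ref{lem:fourier}(i), and put $\varepsilon_j=Q(\mathcal G^c\mid x_1,\dots,x_j)$. Then $\E_P\varepsilon_j\le e^\Lambda Q(\mathcal G^c)\le e^{-c\Lambda^2}$.

Fix $x$ at distance more than $1/M$ from $x_1,\dots,x_j$. Choose a smooth function $\varphi$ supported in $(-1,1)$ with $\varphi(0)=1$. For $|s|\le c/M$, the map $\tau_s(y)=y+s\varphi(M(y-x))$ defines a diffeomorphism of $\T$ which fixes $x_1,\dots,x_j$ and sends $x$ to $x+s$. Changing variables in the integral over $x_{j+2},\dots,x_M$ gives
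\[
 q_j(x+s)=q_j(x)\,\E_Q\big[e^{G(s)}\mid x_1,\dots,x_j,\ x_{j+1}=x\big],
\]
where
\[
 G(s)=\zeta\sum_{l<l'}\log\left|\frac{\sin\frac12(\tau_s(x_l)-\tau_s(x_{l'}))}{\sin\frac12(x_l-x_{l'})}\right|+\sum_{l>j+1}\log\tau_s'(x_l).
\]
Only terms involving a point within $1/M$ of $x$ are non-zero. For $r\ge1$, a pair at distance $d$ contributes at most $C_r\min(M,1/d)^r$ to the $r$th derivative, uniformly for $|s|\le c/M$. A Jacobian term contributes at most $C_rM^r$. Hence $|G^{(r)}|\le C_rM^r\Lambda^4\log M$ on $\mathcal G$, and $|G^{(r)}|\le C_rM^{r+2}$ always. We may differentiate under the expectation. Since $G(0)=0$, integration over the admissible $x$ gives
\begin{equation}\label{eq:derivatives}
 \int_{\operatorname{dist}(x,\{x_1,\dots,x_j\})>1/M}|q_j^{(r)}|\,d\lambda\le C_r\big[(M\Lambda^5)^r+M^{3r}\varepsilon_j\big].
\end{equation}

Choose $\chi:\T\to[0,1]$ which vanishes within $2/M$ of $x_1,\dots,x_j$, equals one beyond distance $4/M$, and satisfies $|\chi^{(r)}|\le C_rM^r$. By \eqref{eq:derivatives}, $\E_P\|(\chi q_j)^{(r)}\|_1\le C_r(M\Lambda^5)^r$. Exchangeability of the remaining points gives
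\[
 \|(1-\chi)q_j\|_1\le Cj\Lambda^2/(M-j)+\varepsilon_j.
\]
The kernel $\cV$ reproduces trigonometric polynomials of degree $N_1$, and $\|\cV\|_1\le3$. Jackson's theorem therefore gives $\|f-\cV*f\|_1\le C_rN_1^{-r}\|f^{(r)}\|_1$ for smooth $f$. Applying this to $\chi q_j$, we find
\[
 \E_P\|q_j-\cV*q_j\|_1\le C_r\Lambda^{-r}+Cj\Lambda^2/M.
\]
Take $r=\lceil1/\delta\rceil$. \qed

\subsection{Proof of Lemma~\ref{lem:doubling}}\label{app:doubling}

Let $\phi(u)=u\log u-u+1$ and $\omega(u)=|u|\log(1+|u|)$. The function $\omega$ is even and convex, and $\omega(tu)\le\max(t,t^2)\,\omega(u)$ for $t\ge0$. Also $\phi(u)\asymp\omega(u-1)$ for $u\ge0$.

\paragraph{Two elementary inequalities.}
For $u\ge0$, $v>0$ and $0<t\le1/2$,
\begin{align}
 \phi(u)-\phi(v)&\le Ct\,\phi(u)+Ct^{-4}\,\omega(u-v),\label{eq:elem1}\\
 \omega(u-v)&\le Ct\,\phi(u)+Ct^{-1}\log(2+v)\,v\,\phi(u/v).\label{eq:elem2}
\end{align}
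Put $d=|u-v|$. If $d\ge t^2|u-1|$, then $\phi(u)\le Ct^{-4}\omega(d)$, which gives \eqref{eq:elem1}. Otherwise $\phi(v)\ge\phi(u+t^2(1-u))$. By convexity, $\phi(u)-\phi(v)$ is then at most $t^2(u-1)\log u$ when $u\ge1/2$, and at most $\phi(0)-\phi(t^2)\le Ct$ when $u<1/2$. Both are at most $Ct\phi(u)$.

For \eqref{eq:elem2}, note that $v\phi(u/v)\asymp d\log(1+d/v)$. This settles the case $v\le4$. If $v>4$ and $d\le tv$, then $d\le4t(u-1)$, so $\omega(d)\le Ct\phi(u)$. If $v>4$ and $d>tv$, use $\log(1+d)\le\log(1+d/v)+\log v$ and $\log(1+d/v)\ge t/2$.

\paragraph{One coordinate.}
For a density $p$ on $\T$, let $\Ent(p)=\int\phi(p)\,d\lambda$ and $\cD(p)=\Ent(p)-\Ent(\cK*p)$. Put $\Omega(f)=\int\omega(f)\,d\lambda$. Then $\Omega(f+g)\le2\Omega(f)+2\Omega(g)$. Jensen's inequality gives $\Omega(\nu*f)\le\max(\|\nu\|,\|\nu\|^2)\,\Omega(f)$ for a signed measure $\nu$ of total variation $\|\nu\|$.

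Comparing Fourier coefficients shows that $\cV-\cK*\cV=(2N_1/N)(\cV-\cK_{2N_1}*\cV)$, which has $L^1$ norm at most $C\Lambda^{-5}$. Let $q\le CM$ be another density. Writing kernels as convolution operators,
\[
 p-\cK p=(I-\cK)(I-\cV)(p-q)+(I-\cK)(q-\cV q)+(\cV-\cK\cV)(p-1).
\]
It follows that
\[
 \Omega(p-\cK*p)\le C\big[\Omega(p-q)+\|q-\cV*q\|_1\log M+\Lambda^{-5}\Ent(p)\big].
\]
Bound $\Omega(p-q)$ by \eqref{eq:elem2} with $t=\Lambda^{-5}$. Then use \eqref{eq:elem1} with $u=p$, $v=\cK*p$ and $t=\Lambda^{-1}$. The result is
\begin{equation}\label{eq:onecoordinate}
 \cD(p)\le C\Lambda^{-1}\Ent(p)+\Lambda^{10}\big[H(p\mid q)+\|q-\cV*q\|_1\big].
\end{equation}

\paragraph{Many coordinates.}
The functional $\cD$ is convex, because $\cD(p)$ is the entropy of $p(x)\cK(y-x)$ relative to $(\cK*p)(y)\cK(y-x)$, and both densities are linear in $p$. Let $p_j$ be the density under $P$ of $x_{j+1}$ given $x_1,\dots,x_j$, and put $D_j=\E_P\cD(p_j)$. Exchangeability gives $p_j=\E_P[p_{j+1}\mid x_1,\dots,x_j]$, so $D_j$ is non-decreasing.

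Add the noise to one of the $k$ coordinates at a time. By the chain rule, each step lowers the entropy by $\E\,\cD(p)$, where $p$ is the conditional density of that coordinate given the current values of the other $k-1$. This $p$ is a conditional expectation of the density given their values without noise. By convexity, the loss is at most $D_{k-1}$. Thus
\[
 H_k-\widetilde H_k\le kD_{k-1}\le\sum_{j=k}^{2k-1}D_j.
\]
Apply \eqref{eq:onecoordinate} to $p_j$ and $q_j$. The chain rule gives $\sum_{j<2k}\E_P\Ent(p_j)=H_{2k}$ and $\sum_{j<M}\E_PH(p_j\mid q_j)=H(P\mid Q)\le\Lambda$. By Lemma~\ref{lem:smooth}, the remaining terms have sum $\prec k^2/M$. \qed

\subsection{Proof of Lemma~\ref{lem:tests}}\label{app:tests}

Write $T=T(k)$, and note that $M^\epsilon\le T\le k\le M^{1-\epsilon}$.

\paragraph{The case $\zeta\le8$.}
Here $T=k^2/M$. Divide $\T$ into $B=\lfloor M/\Lambda^5\rfloor\ge k$ equal arcs. Let $Y$ count the pairs among $x_1,\dots,x_k$ that share an arc, and set
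\[
 A=\Big\{Y\le\binom k2\Big(\frac1B-\frac1{2M}\Big)\Big\}.
\]
On $\cA$, the numbers $n_1,\dots,n_B$ of particles in the arcs equal $M/B+O(\Lambda^2)$. Since they sum to $M$, we have $\sum_rn_r^2=M^2/B+o(M)$. Given such an unordered configuration, a specified pair shares an arc with probability
\[
 p=\frac{\sum_rn_r(n_r-1)}{M(M-1)}=\frac1B-\frac{1+o(1)}M.
\]
Two pairs with a common index both do so with probability at most $C/B^2$. For two disjoint pairs the probability is at most $p^2(1+C/M)$. The conditional variance of $Y$ is thus at most
\[
 C\Big(\frac{k^2}B+\frac{k^3}{B^2}+\frac{k^4}{B^2M}\Big)\le\frac{Ck^2}B.
\]
Chebyshev's inequality gives $P^{(k)}(A^c)\le P(\cA^c)+C\Lambda^5/T\le\Lambda^{-1}$.

Under $\lambda^{\otimes k}$, write $Y=\sum_lY_l$, where $Y_l$ counts the earlier points in the arc of $x_l$. Given the earlier points, $Y_l$ has mean $(l-1)/B$ and second moment $V_l=(l-1+2\sum_{r<l}Y_r)/B$. On $A$ we have $Y\le k/2$, so $V_l\le2k/B$. The inequality $e^{-y}\le1-y+y^2/2$ for $y\ge0$ shows that
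\[
 \E\exp\Big\{-t(Y-\E Y)-\frac{t^2}2\sum_lV_l\Big\}\le1,\qquad t\ge0.
\]
Hence $\lambda^{\otimes k}(A)\le\exp\{-tk(k-1)/(4M)+t^2k^2/B\}$. Optimising over $t$ gives the bound $\exp(-cT/\Lambda^5)$.

\paragraph{The case $\zeta>8$.}
Here $\gamma/2=2/\zeta$. Let $L$ be a power of two with $T/\Lambda^3\le L<2T/\Lambda^3$, and let $D=\lceil\Lambda L\rceil$. For small $\delta$ we have $L_0\le M^{\epsilon/2}\le L\le M^{1-\epsilon}$ and $D\le M/2$. Define the $\cF_L$-measurable functions
\[
 u=e^{ih_L},\qquad f=\cK_D*u,\qquad g=\sum_n(1+n/M)\hat f(n)e_n.
\]
Then $|f|\le1$ and $\|g\|_2\le2$. Integrating \eqref{eq:modulus} gives $\|u(\cdot+t)-u\|_2^2\le CLt$, and hence $\sum_{|n|\ge r}|\hat u(n)|^2\le CL/r$. Taking $r=\sqrt\Lambda\,L$, we see that
\[
 \langle u,g\rangle=\sum_n(1+n/M)(1-|n|/D)_+\,|\hat u(n)|^2\ge1/2.
\]
By \eqref{eq:harmonics}, on an overwhelming event,
\[
 \int\overline{e_Mf}\,d\rho=i\sum_{|m|\le m_0}\langle z_m(h_M),e_{(1-m)M}\,g\rangle+O(Me^{-\Lambda}).
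\]
By \eqref{eq:offpeak} and Cauchy--Schwarz, the terms with $m\ne1$ contribute $\prec(L/M)^{1/2}$. The term with $m=1$ is the final value $X_M$ of the martingale in Step 5 of Appendix~\ref{app:fourier}. By \eqref{eq:damping}, $|X_L|\ge c(L/M)^{\gamma/2}$. Apply \eqref{eq:block} with $t=\Lambda^2$ at each dyadic scale $L'\ge L$. On an overwhelming event,
\[
 |X_M-X_L|\prec\sum_{L'\ge L}(L'/M)^{\gamma/2}(L')^{-1/2}\le CL^{-1/2}(L/M)^{\gamma/2}.
\]
For small $\delta$ all the errors are $o((L/M)^{\gamma/2})$. Thus, with $s=c(L/M)^{\gamma/2}$ and $c$ small, the event $|\int e_Mf\,d\rho|\ge4s$ is overwhelming.

Let $\mathcal B$ be the set of trigonometric polynomials $p$ of degree at most $D$ with $\|p\|_\infty\le1$. Set
\[
 A=\Big\{\sup_{p\in\mathcal B}\Big|\frac1k\sum_{l=1}^ke^{iMx_l}p(x_l)\Big|\ge2s\Big\}.
\]
We have $ks^2=c^2T(L/T)^\gamma\ge c^2T\Lambda^{-3/2}$. Given the variables in \eqref{eq:prufer}, the function $f\in\mathcal B$ is fixed, and its average in the definition of $A$ has variance at most $1/k$. Chebyshev's inequality gives $P^{(k)}(A^c)\le\Lambda^{-1}$.

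Under $\lambda^{\otimes k}$ the summands are centred, since $D<M$. The ball $\mathcal B$ has an $s$-net in the supremum norm with at most $(3/s)^{4D+2}$ elements. By Hoeffding's inequality,
\[
 \lambda^{\otimes k}(A)\le4(3/s)^{4D+2}e^{-ks^2/4}\le\exp(-cT\Lambda^{-3/2}),
\]
because $D\log(3/s)\le CT\Lambda^{-2}\log M$. \qed

\subsection{Proof of Lemma~\ref{lem:rigidity}}\label{app:rigidity}

In the Hermite, Laguerre and Jacobi cases respectively, let
\[
 (\sigma(\theta),\tau(\theta))=(1,\theta),\qquad(\theta,\theta),\qquad(\theta(1-\theta),0).
\]
Then $\sigma\eta$ vanishes at the ends of the domain, and $\tau'-\sigma''/2=1$. Moreover, $(\sigma\eta)'/\eta+\zeta M\tau/2$ is an affine function not depending on $M$.

Take $z=E+iy$, with $E$ in the support of $\mu$ and $0<y\le1$. Put
\[
 s=\frac1M\sum_i\frac1{\theta_i-z},\qquad s_0=\int\frac{d\mu(\theta)}{\theta-z}.
\]
The transform $s_0$ is a root of $\sigma(z)w^2+\tau(z)w+1$. Let $s_1$ be the other root, and put $d=|s_0-s_1|$ and $\Delta=|s-s_0|$. In the three cases, $s_0+s_1$ equals $-z$, $-1$ and $0$, while $(s_0-s_1)^2$ equals $z^2-4$, $(z-4)/z$ and $4/(z(z-1))$. For our $z$, the argument of each of these squares stays away from $2\pi\mathbb Z$. The formulas give
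\[
 -\im s_1\ge cd,\quad(1+|s_0|)\,y\le Cd\,|\sigma(z)|,\quad y\le C|\sigma(z)|,\quad|s_0|\le Cy^{-1/2}.
\]
Since $\im s>0$, we have $|s-s_1|\ge\max(cd,\Delta-d)\ge c'(\Delta+d)$. Also $\im s\le|s-s_1|\le\Delta+d$. Set $Z=(s-s_0)(s-s_1)$ and $Y=(\Delta+d)/(My)$.

Let $f(\theta)=\sigma(\theta)/(\theta-z)$ and $G=Z^{p-1}\bar Z^p$, where $p\ge1$ is an integer. Integration by parts in \eqref{eq:prior} gives $\E[AG+\sum_if(\theta_i)\partial_iG]=0$, where
\[
 A=\sum_i\frac{(f\eta)'}{\eta}(\theta_i)+\zeta\sum_{i<j}\frac{f(\theta_i)-f(\theta_j)}{\theta_i-\theta_j}.
\]
Insert $f(\theta)=\sigma(z)/(\theta-z)+\sigma'(z)+\sigma''(\theta-z)/2$, where $\sigma''$ is constant, and use $M^{-1}\sum_i|\theta_i-z|^{-2}=\im s/y$. We find
\begin{align*}
 A&=-\tfrac12\zeta M^2\sigma(z)Z+O\big(M(|\sigma(z)|\im s/y+|s|+1)\big)\\
  &=-\tfrac12\zeta M^2\sigma(z)\,(Z+O(Y)).
\end{align*}
Furthermore, $|f|\le C|\sigma(z)|/y$ on the domain, and
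\[
 |\partial_iG|\le C_p|Z|^{2p-2}\,\frac{\Delta+d}{M|\theta_i-z|^2}.
\]
Therefore $\E|Z|^{2p}\le C_p\E[|Z|^{2p-1}Y+|Z|^{2p-2}Y^2]$. H\"older's inequality gives $\|Z\|_{2p}\le C_p\|Y\|_{2p}$, with norms in $L^{2p}(P_M)$. On the other hand, $|Z|\ge c\Delta(\Delta+d)$ implies $\|Z\|_{2p}\ge c\|\Delta\|_{2p}(\|\Delta\|_{2p}+d)$. Hence
\begin{equation}\label{eq:locallaw}
 \|s-s_0\|_{2p}\le C_p/(My).
\end{equation}

Let $\nu=\sum_i\delta_{\theta_i}-M\mu$, and let $E<E'$ lie in the support of $\mu$. Almost surely,
\[
 \pi\,\nu([E,E'])=\im\int M(s-s_0)\,dz,
\]
along the polygonal path through $E$, $E+i$, $E'+i$ and $E'$. By \eqref{eq:locallaw}, the part with $y\ge M^{-3}$ has $L^{2p}$ norm at most $C_p\log M$. On the remaining segment above $E$, the term $Ms_0$ contributes $O(1)$. The term $Ms$ contributes at most
\[
 \sum_i\arctan\frac{M^{-3}}{|\theta_i-E|}\le1+\frac\pi2\#\{i:|\theta_i-E|\le M^{-2}\}\le1+\frac\pi M\im s(E+iM^{-2}),
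\]
which is bounded in $L^{2p}$ by \eqref{eq:locallaw} and the bound on $s_0$. The same holds at $E'$. Thus $\|\nu([E,E'])\|_{2p}\le C_p\log M$.

Let $E$ be the left end of the support, and let $E'$ range over the quantiles of orders $1/M,\dots,1$. The last choice also bounds the number of particles outside the support. Markov's inequality with large $p$, a union bound and monotonicity complete the proof. \qed

\subsection{Proof of Lemma~\ref{lem:comparison}}\label{app:comparison}

Put $r=M^{\delta/3}$, $u_i=F(\theta_i)$, $I=[M^{-2},1-M^{-2}]$ and $I'=[2M^{-2},1-2M^{-2}]$. Let $\cR$ be the event that $M-M'\le r$ and
\begin{equation}\label{eq:discrepancy}
 \sup_{0\le t\le1}\big|\#\{i\text{ inner}:u_i\le t\}-M't\big|\le r.
\end{equation}
Lemma~\ref{lem:rigidity}, with a smaller exponent, gives $P_M(\cR)\to1$. Identify $\T$ with $[0,1)$. Under $Q_{M'}$, the $M'$ points satisfy \eqref{eq:discrepancy} and all lie in $I'$ with probability at least $1/2$. This follows from Lemma~\ref{lem:fourier}(i), with a smaller exponent, and rotation invariance.

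\paragraph{The difference between the interactions.}
Let $g=F^{-1}$ on $(0,1)$ and $d(u)=\min(u,1-u)$. Near an end where the density of $\mu$ vanishes, $g$ is an analytic function of $d^{2/3}$ with non-zero derivative. Near an end where the density diverges, the same holds with $d^2$. Hence $|g''|\le Cg'/d$ and $|g'''|\le Cg'/d^2$. Define the symmetric function
\[
 W(u,t)=\log|g(u)-g(t)|-\log|2\sin\pi(u-t)|,\qquad W(u,u)=\log\frac{g'(u)}{2\pi}.
\]
We claim that
\begin{equation}\label{eq:W}
 |\partial_uW|\le\frac C{d(u)},\qquad|\partial_u\partial_tW|\le\frac C{d(u)d(t)},\qquad|W|\le C\log\frac1{d(u)d(t)}.
\end{equation}
Let $d_*=\max(d(u),d(t))$. If $|u-t|\le d_*/2$, then $d$ and $g'$ vary by bounded factors between $u$ and $t$. The first two bounds follow by differentiating
\[
 W=\log\int_0^1g'(t+s(u-t))\,ds-\log\frac{2\sin\pi(u-t)}{u-t}.
\]
Otherwise $|g(u)-g(t)|\ge c\max\{d(u)g'(u),d(t)g'(t)\}$ and $|\sin\pi(u-t)|\ge cd_*$, and we differentiate the two logarithms in the definition separately. The third bound follows by integrating the first.

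Write $\eta=\eta_0e^{-\zeta MU/2}$, where $U(\theta)$ is $\theta^2/2$, $\theta$ or $0$ in the three cases. The equilibrium condition states that $2\int\log|\theta-\theta'|\,d\mu(\theta')-U(\theta)$ is constant on the support of $\mu$. Also $\int_0^1\log|2\sin\pi(u-t)|\,dt=0$. With \eqref{eq:W}, this gives
\begin{equation}\label{eq:equilibrium}
 \int_IW(u,t)\,dt=\tfrac12U(g(u))+\text{const}+O(M^{-2}\log M),\qquad u\in I.
\end{equation}

\paragraph{The conditional density.}
Condition as in the lemma. The inner points are exchangeable. Their density with respect to $Q_{M'}$ is proportional to $e^\Phi$ on the subset of $I^{M'}$ where \eqref{eq:discrepancy} holds, and is zero elsewhere. Here
\[
 \Phi=\zeta\sum_{i<j}W(u_i,u_j)+\sum_i\Big[\log\eta(g(u_i))+\log g'(u_i)+\zeta\sum_yf_y(u_i)\Big],
\]
where $y$ ranges over the outer positions and $f_y(u)=\log|g(u)-y|$.

Let $\nu=\sum_i\delta_{u_i}-M\mathbf 1_I\,du$, the sum being over inner points. Its distribution function is bounded by $Cr$. By \eqref{eq:equilibrium} the terms containing $U$ cancel, leaving
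\[
 \Phi=\text{const}+\frac\zeta2\iint W\,d\nu\,d\nu+\int f\,d\nu+\zeta\sum_y\sum_if_y(u_i)+O(\log M),
\]
where $f=\log\eta_0\circ g+(1-\zeta/2)\log g'$ satisfies $|f'|\le C/d$. Integration by parts and \eqref{eq:W} bound the two integrals by $Cr^2\log^2M$.

Each $f_y$ is monotone on $I$. Moreover, $|g-y|\ge cM^{-4}$ on $I'$, and the range of $g$ has length at most four. So $\tilde f_y=(f_y-\min_{I'}f_y)_+$ is monotone on $I$, with values in $[0,C\log M]$. It follows that
\[
 \sum_i\tilde f_y(u_i)=M\int_I\tilde f_y\,du+O(r\log M).
\]
We have $f_y-\min_{I'}f_y\le\tilde f_y$, with equality on $I'$, and there are at most $r$ outer particles.

There is thus a number $\Phi_0$, depending only on the conditioning, such that $\Phi\le\Phi_0+Cr^2\log^2M$ whenever \eqref{eq:discrepancy} holds in $I^{M'}$. If in addition all the points lie in $I'$, then $\Phi\ge\Phi_0-Cr^2\log^2M$. The latter set has $Q_{M'}$-probability at least $1/2$. The normalised density is therefore at most $2\exp(2Cr^2\log^2M)\le\exp\{(M')^\delta\}$. \qed

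\end{document}
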